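# Inflation of covariance matrix by shrinkage of Cholesky factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large a covariance estimate can become when each row of its Cholesky factor is shrunk by ridge regression with its own penalty. Let the $p\times p$ sample covariance matrix have spectrum in $[m,M]$ and let the penalties per observation lie in $[a,b]$, where $m<M$, $a<b$ and $m+a>0$. We prove that the worst-case largest eigenvalue of the estimate is $Mk^{-p}$ up to a factor polynomial in $p$. Here $k<1$ is the elliptic modulus whose nome is the cross-ratio $(m+a)(M+b)/\{(m+b)(M+a)\}$. Nondecreasing penalties never increase the largest eigenvalue. Explosion also occurs for normal samples of size $n$ with the optimal and the cross-validated penalties of Chanohara, Nakagawa and Wakaki. For $\sqrt n\ll p\ll n$ we give well-conditioned models in which the sample covariance matrix is consistent, while both choices produce a variance of at least $\exp(cp^2/n)$ with probability tending to one. The order of this exponent is sharp.

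**keywords:** covariance estimation, modified Cholesky decomposition, ridge regression, cross-validation, elliptic modulus.

## 1 Introduction

This paper asks whether shrinking the Cholesky factor keeps a covariance estimate bounded. Following Pourahmadi (1999), a covariance matrix $\Sigma$ can be estimated by regressing each variable on its predecessors, and Huang *et al.* (2006) penalized these regressions. Chanohara, Nakagawa and Wakaki (CNW below) used ridge regression with a separate penalty $\lambda_j$ for each variable. They derived penalties $\lambda_*$ which minimize a fixed-$p$ expansion of the Kullback-Leibler risk, and their cross-validated version did well in high-dimensional simulations. However, the regressions estimate a factor of $\Sigma^{-1}$, which must be inverted to estimate $\Sigma$. The Kullback-Leibler loss charges only the logarithm of an overestimated variance, so it says little about this step.

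Earlier guarantees for regularized Cholesky factors assume decay or sparsity (Bickel and Levina, 2008; Lam and Fan, 2009; Liu and Ren, 2020), or concern the Kullback-Leibler loss and the precision matrix (Verzelen, 2010). Rothman *et al.* (2010) regularized the factor of $\Sigma$ itself. Khare *et al.* (2016) studied a different failure, the collapse of residual variances when $p>n$. In numerical analysis, the perturbation theory of Cholesky factors contains a factor $\log p$ (Edelman and Mascarenhas, 1995), and random triangular matrices have exponentially large inverses (Viswanath and Trefethen, 1998). These results do not determine what happens when the rows of one factor use different penalties, and we know of no earlier treatment of that question.

After recalling the estimator (Section 2), we find the exact exponential rate of its worst-case largest eigenvalue (Section 3). The rate exceeds one as soon as both the penalties and the sample eigenvalues are allowed to vary. It is attained by alternating two penalties. When these ranges shrink with $p$, there is a sharp threshold with constant $\pi^2$. The upper bound builds on the idea behind the nonoscillation criteria of Nehari (1969) and Friedland (1974): a curve on which every coordinate vanishes somewhere must turn through a right angle. The new steps are a sharp bound on the speed of turning, which uses triangularity, and a matching example constructed from the conformal map of an ellipse.

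Section 4 shows that neither the sample nor the penalties need be chosen by an adversary. For well-conditioned normal models with $p\to\infty$, both estimators of CNW are consistent in spectral norm if $p^2/n\to0$, and both can explode if $p^2/n\to\infty$. The sample covariance matrix only needs $p/n\to0$. Section 5 gives values of the rate, and Section 6 discusses the scope of the results.

## 2 The modified Cholesky decomposition

In this section, we fix the notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $A_j$ for the leading $j\times j$ submatrix of $A$. Symmetric matrices are ordered by positive-semidefiniteness.

### 2.1 The $L_2$ penalized least squares estimator

For positive-definite $\Sigma$, let $\xi_j$ consist of the first $j-1$ entries of column $j$. Put $\phi_j=\Sigma_{j-1}^{-1}\xi_j$ and $\sigma_j^2=\Sigma_{jj}-\xi_j'\phi_j$. If $T$ has rows $(-\phi_j',1,0,\dots,0)$, then $T\Sigma T'=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$.

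Let $S=n^{-1}\sum_{i=1}^n y_iy_i'$, and let $s_j$ be the sample analogue of $\xi_j$. For $\tau\in[0,\infty]$ define
$$
\hat\phi_j(\tau)=(S_{j-1}+\tau I)^{-1}s_j,\quad t_j(\tau)=(-\hat\phi_j(\tau)',1,0,\dots,0)',\quad \hat\sigma_j^2(\tau)=t_j(\tau)'St_j(\tau),
$$
with $\hat\phi_j(\infty)=0$. Given $\lambda=(\lambda_2,\dots,\lambda_p)'$, we evaluate these at $\tau_j=\lambda_j/n$ and omit the argument. The vector $t_1$ involves no penalty, and we set $\tau_1=\tau_2$ for convenience. The estimator of CNW is
$$
\hat\Sigma(\lambda)=\hat T^{-1}\mathrm{diag}(\hat\sigma_1^2,\dots,\hat\sigma_p^2)(\hat T')^{-1},\qquad \hat T=(t_1,\dots,t_p)'. \tag{2.1}
$$

By Lemma 3.3 of CNW, the loss $KL(\Sigma,\hat\Sigma)=\mathrm{tr}(\Sigma\hat\Sigma^{-1})-\log\det(\Sigma\hat\Sigma^{-1})-p$ satisfies
$$
KL(\Sigma,\hat\Sigma)=\sum_{j=1}^p\left\{\frac{R_j}{\hat\sigma_j^2}+g\Big(\frac{\hat\sigma_j^2}{\sigma_j^2}\Big)\right\}, \tag{2.2}
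$$
where $R_1=0$, $R_j=(\hat\phi_j-\phi_j)'\Sigma_{j-1}(\hat\phi_j-\phi_j)$ and $g(s)=s^{-1}+\log s-1\ge0$.

### 2.2 Two choices of the penalizing parameter

The optimal parameter $\lambda_*=\lambda_*(\Sigma)$ of CNW is
$$
\lambda_{j*}=\frac{\sigma_j^2\,\mathrm{tr}(\Sigma_{j-1}^{-1})}{\phi_j'\Sigma_{j-1}^{-1}\phi_j}. \tag{2.3}
$$
As in their paper, $\lambda_{j*}=\infty$ if $\phi_j=0$.

Their data-driven version is $\hat\lambda(\alpha)=\lambda_*(\hat\Sigma(\alpha\mathbf 1_{p-1}))$, with $\alpha$ selected as follows. Split the sample into a fixed number $K_0\ge2$ of folds $I_\nu$ of sizes $n_\nu=n/K_0+O(1)$. Let $\hat\Sigma_{-\nu}(\alpha)$ be $\hat\Sigma(\hat\lambda(\alpha))$ computed without fold $\nu$. Let $\hat\alpha$ be any minimizer over $[0,\infty]$ of
$$
CV(\alpha)=\frac1n\sum_{\nu=1}^{K_0}\Big\{n_\nu\log\det\hat\Sigma_{-\nu}(\alpha)+\sum_{i\in I_\nu}y_i'\hat\Sigma_{-\nu}(\alpha)^{-1}y_i\Big\}.
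$$
We write $\hat\lambda_{CV}=\hat\lambda(\hat\alpha)$.

## 3 The largest eigenvalue of the estimator

This section is deterministic. Let $0\le m<M<\infty$ and $mI\le S\le MI$. Put
$$
r(\tau)=\frac{m+\tau}{M+\tau},\qquad r(\infty)=1,
$$
and assume $r(\tau_j)>0$ for all $j$. Thus $S$ may be singular if the penalties are positive.

For $u\le0$ define
$$
A(u)=N+e^u(I-N),\qquad N=\frac{S-mI}{M-m}.
$$
Then $A(\log r(\tau))=(S+\tau I)/(M+\tau)$, read as $I$ for $\tau=\infty$, and
$$
0\le \frac{dA}{du}\le A(u)\le I. \tag{3.1}
$$
Let $G(u)$ be the lower-triangular matrix with positive diagonal such that $G(u)A(u)G(u)'=I$. Put $u_j=\log r(\tau_j)$, and let $\hat G$ be the matrix whose $j$-th row is the $j$-th row of $G(u_j)$.

**Lemma 3.1.** *The $j$-th row of $\hat G$ is $t_j'/\{t_j'A(u_j)t_j\}^{1/2}$, and $\hat\Sigma(\lambda)\le M(\hat G'\hat G)^{-1}$.*

*Proof.* The $j$-th regression coefficient in the modified Cholesky decomposition of $A(u_j)$ is $\hat\phi_j$, which gives the first claim. Since $r(\tau_j)\ge m/M$, we have $S\le MA(u_j)$, and hence $\hat\sigma_j^2\le Mt_j'A(u_j)t_j$. Substitute this in (2.1). □

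### 3.1 Nondecreasing penalties

Only the downward steps of the penalty sequence can inflate the largest eigenvalue.

**Theorem 3.1.** *Under the above assumptions,*
$$
\|\hat\Sigma(\lambda)\|\le M\prod_{j=2}^{p-1}\max\Big\{1,\frac{r(\tau_j)}{r(\tau_{j+1})}\Big\}.
$$
*In particular, $\|\hat\Sigma(\lambda)\|\le\|S\|$ if $0<\lambda_2\le\dots\le\lambda_p$.*

*Proof.* Fix $x\in\mathbb R^p$ and put $Q_j(u)=\sum_{i\le j}(G(u)x)_i^2$. This is the quadratic form of $A_j(u)^{-1}$ at $(x_1,\dots,x_j)'$. By (3.1), $Q_j(u)$ is nonincreasing and $e^uQ_j(u)$ is nondecreasing. Let $w_1=1$ and $w_{j+1}=w_j\min(1,e^{u_{j+1}-u_j})$. Then $w_{j+1}Q_j(u_{j+1})\le w_jQ_j(u_j)$, so
$$
|\hat Gx|^2\ge\sum_{j=1}^p w_j\{Q_j(u_j)-Q_{j-1}(u_j)\}\ge w_pQ_p(u_p)\ge w_p|x|^2.
$$
Now apply Lemma 3.1. □

### 3.2 The exact rate for arbitrary penalties

Let $0\le a<b\le\infty$ and $m+a>0$. Define
$$
\Gamma_p=\sup\Big\{\frac{\|\hat\Sigma(\lambda)\|}{M}:\ mI\le S\le MI,\ \ a\le\frac{\lambda_j}n\le b\ \text{ for all } j\Big\}
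$$
and
$$
q=\frac{r(a)}{r(b)}=\frac{(m+a)(M+b)}{(m+b)(M+a)}\in(0,1).
$$
Unrestricted penalties give $q=m/M$. For $m=0$ and $M\to\infty$, we have $q\to a/b$.

For $0<h<1$ put
$$
K(h)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-h^2\sin^2\theta}},\qquad K_c(h)=K(\sqrt{1-h^2}),\qquad \ell(h)=\frac{\pi K_c(h)}{K(h)}.
$$
The function $\ell$ decreases from $\infty$ to $0$. The *elliptic modulus with nome $q$* is the solution $k=k(q)$ of $\ell(k)=\log(1/q)$. We use the following classical identities (see Borwein and Borwein, 1987):
$$
k(q)=4\sqrt q\left(\frac{\sum_{i\ge0}q^{i(i+1)}}{1+2\sum_{i\ge1}q^{i^2}}\right)^2,\qquad \frac{d\ell}{dh}=-\frac{\pi^2}{2h(1-h^2)K(h)^2}, \tag{3.2}
$$
$$
K\Big(\frac{1-h}{1+h}\Big)=\frac{1+h}2K_c(h),\qquad k(q)=\frac{2\sqrt{k(q^2)}}{1+k(q^2)}. \tag{3.3}
$$

**Lemma 3.2.** *For $0<h<k$, put*
$$
\omega(h)=\frac{\sqrt h\,K(h)}{\pi}\{\ell(h)-\log(1/q)\}.
$$
*Then $0<\omega(h)\le\pi/2$, and whenever all $\tau_j\in[a,b]$,*
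$$
\hat G'\hat G\ge h^{p-1}\{1-\cos\omega(h)\}I.
$$

**Lemma 3.3.** *For every $q\in(0,1)$ and $p\ge2$, there are a real $p\times p$ lower-triangular matrix $\Theta$ with positive diagonal and a vector $z\in\mathbb R^p$ such that*

1. *$I\le\Theta'\Theta\le q^{-1}I$ and $\Theta_{11}^2\le q^{-1/2}$;*
2. *$z_1=1$, $z_j=0$ for even $j$, and $(\Theta z)_j=0$ for odd $j\ge3$;*
3. *$|z|^2\ge\sqrt q\,(1-k^2)k^{1-p}$.*

Both lemmas are proved in the Appendix. They lead to the main theorem.

**Theorem 3.2.** *Let $0\le m<M<\infty$, $0\le a<b\le\infty$, $m+a>0$ and $k=k(q)$. For every $p\ge2$,*
$$
\tfrac12\,r(a)(1-k^2)\,k^{1-p}\ \le\ \Gamma_p\ \le\ 5p^2k^{-p}.
$$
*Hence $\Gamma_p^{1/p}\to1/k$. The lower bound holds with $\tau_j=a$ for odd $j\ge3$ and $\tau_j=b$ for even $j$.*

*Proof.* Lemmas 3.1 and 3.2 give
$$
\Gamma_p\le\frac{h^{1-p}}{1-\cos\omega(h)}\qquad(0<h<k). \tag{3.4}
$$
Since $\pi/2\le K(h)\le\pi/(2\sqrt{1-h^2})$, (3.2) yields $-d\ell/dh\ge2/h$ and $\omega(h)\ge\sqrt h\log(k/h)$. Also $1-\cos\omega\ge4\omega^2/\pi^2$ on $[0,\pi/2]$. Taking $h=ke^{-2/p}$ gives $\Gamma_p\le(e^2\pi^2/16)p^2k^{-p}$, which proves the upper bound.

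For the lower bound, take $\Theta$ and $z$ from Lemma 3.3, and put
$$
X=\frac{(\Theta'\Theta)^{-1}-qI}{1-q}.
$$
Then $0\le X\le I$ and $X_{11}=(\Theta_{11}^{-2}-q)/(1-q)\ge\sqrt q/2$. Let $P$ be the lower-triangular matrix with positive diagonal such that
$$
P\{X+(I-X)/r(b)\}P'=I.
$$
Note that $P'P\ge r(b)I$. Set $N=PXP'$ and $S=mI+(M-m)N$. Because $I-N=P(I-X)P'/r(b)\ge0$, we have $mI\le S\le MI$. Moreover,
$$
A(\log r(b))=PP',\qquad A(\log r(a))=P(\Theta'\Theta)^{-1}P'.
$$
The corresponding matrices $G$ are $P^{-1}$ and $\Theta P^{-1}$.

Use the alternating penalties and put $x=Pz$. By Lemma 3.1 and part 2 of Lemma 3.3, $t_j'x=0$ for all $j\ge2$. Thus $x/P_{11}$ is the first column of $\hat T^{-1}$. Since $\hat\sigma_1^2=S_{11}\ge MP_{11}^2X_{11}$,
$$
\|\hat\Sigma(\lambda)\|\ge\hat\sigma_1^2|x|^2/P_{11}^2\ge MX_{11}r(b)|z|^2\ge\tfrac12Mq\,r(b)(1-k^2)k^{1-p}.
$$
Finally, $q\,r(b)=r(a)$. □

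The bounds are explicit, so $m,M,a,b$ may depend on $p$.

**Theorem 3.3.** *Suppose that $p\to\infty$, $r(a)$ is bounded away from zero, and $\log(1/q)\log p\to c\in(0,\infty)$. Then*
$$
\limsup\Gamma_p\le\frac1{1-\sin\{c/(2\pi)\}}\quad\text{if }c<\pi^2,\qquad\qquad
\log\Gamma_p=p^{\,1-\pi^2/c+o(1)}\quad\text{if }c>\pi^2.
$$

*Proof.* For $c<\pi^2$, take $h=1-1/(p\log p)$. Then $h^{1-p}\to1$, $K(h)\sim\frac12\log p$ and $K_c(h)\to\pi/2$. The expression defining $\omega(h)$ tends to $\pi/2-c/(2\pi)>0$. Thus eventually $h<k$, and (3.4) applies.

For $c>\pi^2$, note that $\sqrt{1-k^2}$ has nome $\exp\{-\pi^2/\log(1/q)\}$, by the definition of $\ell$. Hence (3.2) gives
$$
2\log(1/k)\sim1-k^2\sim16\exp\{-\pi^2/\log(1/q)\}=p^{-\pi^2/c+o(1)}.
$$
Apply Theorem 3.2. □

## 4 The estimator with selected penalizing parameter

In this section, $y_1,\dots,y_n$ are independent $N_p(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$, and $n,p\to\infty$. We put $\varepsilon=\sqrt{p/n}$ and assume it is below a small constant. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\kappa$ and $K_0$.

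### 4.1 Asymptotic properties

The singular values of an $n\times p$ standard normal matrix lie within $\sqrt n\pm2\sqrt p$ with probability at least $1-2e^{-p/2}$ (Davidson and Szarek, 2001). Hence, for a suitable $C$, the event
$$
\mathcal E=\{\|S-\Sigma\|\le C\varepsilon\ \text{ for the full sample and for each training sample}\}
$$
has probability tending to one. Put $\zeta=(1+\alpha/n)^2$. For each of these samples, let $\hat\tau_j(\alpha)$ be $\hat\lambda_j(\alpha)$ divided by the size of that sample.

**Lemma 4.1.** *On $\mathcal E$, for each of these samples, uniformly in $j$ and $\tau,\alpha\in[0,\infty]$,*
$$
|s_j-\xi_j|+|\hat\phi_j(0)-\phi_j|\le C\varepsilon,\qquad |\xi_j|\asymp|\phi_j|\le C, \tag{4.1}
$$
$$
|\hat\phi_j(\tau)|\asymp\frac{|s_j|}{1+\tau},\qquad|\hat\phi_j(\tau)-\hat\phi_j(0)|\asymp\min(1,\tau)|s_j|, \tag{4.2}
$$
$$
\hat\sigma_j^2(\tau)\asymp1,\qquad|\hat\sigma_j^2(\tau)-\sigma_j^2|\le C\{\varepsilon+|\hat\phi_j(\tau)-\phi_j|^2\}, \tag{4.3}
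$$
$$
\frac{\lambda_{j*}}n\asymp\frac{j-1}{n|\phi_j|^2},\qquad\hat\tau_j(\alpha)\asymp\frac{(j-1)\zeta}{n|s_j|^2}\qquad(j\ge2). \tag{4.4}
$$

**Lemma 4.2.** *Let $\overline{KL}(\alpha)=\sum_\nu(n_\nu/n)KL(\Sigma,\hat\Sigma_{-\nu}(\alpha))$. Then*
$$
\overline{KL}(\hat\alpha)\le\inf_\alpha\overline{KL}(\alpha)+O_p(p/\sqrt n).
$$

See the Appendix for the proofs. We first obtain an upper bound.

**Theorem 4.1.** *There is $c_0=c_0(\kappa,K_0)>0$ such that, if $n,p\to\infty$ and $p\le c_0n$, then for both $\lambda=\lambda_*$ and $\lambda=\hat\lambda_{CV}$,*
$$
KL(\Sigma,\hat\Sigma(\lambda))=O_p\Big(\frac{p^2}n+\frac p{\sqrt n}\Big),\qquad\|\hat\Sigma(\lambda)\|\le\exp\Big\{O_p\Big(1+\frac{p^2}n\Big)\Big\}.
$$
*If $p^2/n\to0$, then $\|\hat\Sigma(\lambda)-\Sigma\|\to0$ in probability.*

*Proof.* Work on $\mathcal E$ and put $D=\sum_j\min(1,\tau_j)^2|s_j|^2$. By (2.2) and (4.1)–(4.3), each sample satisfies
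$$
cD-Cp\varepsilon^2\le KL\le CD+Cp\varepsilon^2. \tag{4.5}
$$
For $\lambda_*$ and for $\hat\lambda(0)$, every term of $D$ is at most $C\varepsilon^2$. This follows from (4.1), (4.4) and $\min(1,\tau)^2\le\min(1,\tau)$. Thus the loss bound holds for $\lambda_*$, and $\overline{KL}(0)\le Cp\varepsilon^2$.

Now use $\hat\lambda(\alpha)$, and let $C_1$ be twice the constant in (4.1). A row with $|\xi_j|\le C_1\varepsilon$ contributes $O(\varepsilon^2)$ to $D$. For every other row, $|s_j|\asymp|\xi_j|$, so by (4.4) its contributions in the different samples are comparable. Hence (4.5) gives
$$
KL(\Sigma,\hat\Sigma(\hat\lambda(\alpha)))\le C\,\overline{KL}(\alpha)+Cp\varepsilon^2\qquad\text{for all }\alpha.
$$
Lemma 4.2 now proves the loss bound for $\hat\lambda_{CV}$.

Each eigenvalue $\mu$ of $\Sigma\hat\Sigma^{-1}$ satisfies $\mu-\log\mu-1\le KL$. Therefore $\hat\Sigma\le e^{1+KL}\Sigma$, and the eigenvalues tend to one uniformly if $KL\to0$. □

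### 4.2 A model in which both choices explode

Take integers $B,d\ge1$ with $p_0=p-d(B+1)\ge1$. The first $p_0$ variables are independent $N(0,1)$, and $U_0$ denotes the last of them. They are followed by the blocks $(V_{t,1},\dots,V_{t,B},U_t)$, $t=1,\dots,d$, where
$$
V_{t,i}=\frac2{\sqrt B}U_{t-1}+e_{t,i},\qquad U_t=2U_{t-1}-\frac1{\sqrt B}\sum_{i=1}^BV_{t,i}+e_t. \tag{4.6}
$$
All errors are independent $N(0,1)$. We call the first $p_0$ rows *null*, the rows of the $V$'s *weak*, and those of $U_1,\dots,U_d$ *strong*.

Substitution gives $U_t=e_t-B^{-1/2}\sum_ie_{t,i}$. Thus many weak effects cancel one strong effect, and $\Sigma_{pp}=2$. A rule that removes the weak coefficients and retains the strong ones destroys this cancellation.

The model is well-conditioned. The three groups of coefficients in (4.6) have operator norms $2$, $2$ and $1$, so $\|T\|\le6$. If $y=T^{-1}e$, then $\sum_{t\ge0}U_t^2\le2|e|^2$ and $|y-e|^2\le|e|^2+4\sum_tU_t^2\le9|e|^2$, so $\|T^{-1}\|\le4$. Consequently
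$$
\tfrac1{36}I\le\Sigma\le16I. \tag{4.7}
$$

**Lemma 4.3.** *In model (4.6), suppose that $\sum_j|\hat\phi_j|^2\le1/100$ over the weak rows of each block, and that $|\hat\phi_j-\phi_j|\le1/10$ for each strong row. Then $\hat\Sigma_{pp}\ge\hat\sigma_{p_0}^2(9/4)^d$.*

The proof is in the Appendix.

**Theorem 4.2.** *There are $c_1,c_2>0$, depending only on $K_0$, with the following property. If $p\le c_1n$ and $p^2/n\to\infty$, there are covariance matrices satisfying (4.7) such that, for normal samples and for both $\lambda=\lambda_*$ and $\lambda=\hat\lambda_{CV}$,*
$$
\Pr\big\{\hat\Sigma(\lambda)_{pp}\ge\exp(c_2p^2/n)\big\}\to1.
$$

*Proof.* Let $L\ge6$ be a large constant. No constant $c$ or $C$ below depends on $L$. Put $c_1=L^{-6}$, so that $\varepsilon\le L^{-3}$, and use (4.6) with
$$
B=\lceil Ln/p\rceil,\qquad d=\lfloor p^2/(L^2n)\rfloor.
$$
Then $p_0\ge p/2$, $B\varepsilon^2\asymp L$ and $p\varepsilon^2\asymp L^2d$. The norm $|\phi_j|$ equals $0$, $2/\sqrt B$ and $\sqrt5$ for null, weak and strong rows, respectively. On $\mathcal E$ we therefore have $|s_j|\le C\varepsilon$ for null and weak rows, and $|s_j|\asymp1$ for strong rows.

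It suffices to show that, with probability tending to one,
$$
\tau_j\ge cL\ \text{ for weak rows},\qquad\tau_j\le CL^{-1/2}\ \text{ for strong rows}. \tag{4.8}
$$
Indeed, (4.1) and (4.2) then bound the two quantities in Lemma 4.3 by $CB\varepsilon^2/L^2\le C/L$ and by $C(\varepsilon+L^{-1/2})$. For large $L$, that lemma and (4.3) give the theorem.

For $\lambda_*$, (4.4) gives $\tau_j\asymp L$ on weak rows and $\tau_j\asymp\varepsilon^2$ on strong rows, so (4.8) holds. For $\hat\lambda(\alpha)$ it gives, in every sample,
$$
\hat\tau_j(\alpha)\ge c\zeta\ \text{ for weak rows},\qquad\hat\tau_j(\alpha)\asymp\varepsilon^2\zeta\ \text{ for strong rows}. \tag{4.9}
$$
It remains to locate $\hat\alpha$. We do so by estimating (2.2) in each training sample.

*A lower bound for every $\alpha$.* Put $E_0=\sum_{\rm weak}\phi_j'\Sigma_{j-1}\phi_j=8d-4$ and $W=\sum_{\rm weak}|\hat\phi_j|^2$. By (4.2) and (4.9), $W\le CdL/\zeta^2$. The Cauchy-Schwarz inequality gives
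$$
E_0-C\sqrt{dW}\le\sum_{\rm weak}R_j\le E_0+C\sqrt{dW}+CW. \tag{4.10}
$$
On weak rows $\hat\sigma_j^2=1+O(\varepsilon)$ by (4.3). These rows therefore contribute at least $E_0-Cd(\varepsilon+\sqrt L/\zeta)$ to the loss.

For a null row and a sample of size $\tilde n$, the variable $\tilde n^2|s_j|^2$ is a product of independent $\chi^2_{\tilde n}$ and $\chi^2_{j-1}$ variables. With probability at least $1-Cpe^{-cp}$, we thus have $|s_j|\ge c\varepsilon$ for all $p/4<j\le p/2$ and all training samples. For these rows $\hat\tau_j\le C\zeta$, and so $R_j\ge c\varepsilon^2/\zeta^2$. Together they contribute at least $cdL^2/\zeta^2$.

By (4.1), (4.2) and (4.9), each strong row contributes at least $c\min(1,\varepsilon^2\zeta)^2-C\varepsilon^2$. Add the three bounds and use $C\sqrt L/\zeta\le cL^2/(2\zeta^2)+C^2/(2cL)$. Simultaneously for all $\alpha$,
$$
\overline{KL}(\alpha)\ge E_0+d\Big\{\frac{cL^2}{\zeta^2}+c\min(1,\varepsilon^2\zeta)^2-\frac CL\Big\}. \tag{4.11}
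$$

*An upper bound at one value.* Choose $\alpha_0$ with $\zeta=1/\varepsilon$. Null rows have $\hat\tau_j\ge c(j-1)\zeta/p$, so
$$
\sum_{\rm null}R_j\le C\varepsilon^2\sum_{i\ge1}(1+ci\zeta/p)^{-2}\le Cp\varepsilon^3.
$$
By (4.10), $\sum_{\rm weak}R_j/\hat\sigma_j^2\le E_0+CL\varepsilon d$. Each strong row has $|\hat\phi_j-\phi_j|\le C\varepsilon$ and contributes $O(\varepsilon^2)$, including its $g$ term.

For null and weak rows,
$$
\hat\sigma_j^2=S_{jj}-2\hat\phi_j's_j+\hat\phi_j'S_{j-1}\hat\phi_j=S_{jj}+O(\varepsilon^2).
$$
Here $\Sigma_{jj}=1+O(\varepsilon^2)$ and $\mathrm{Var}(S_{jj})\le C/n$. Their $g$ terms therefore sum to at most $Cp\varepsilon^4+O_p(p/n)$. Since $p\varepsilon^3\le CL^2\varepsilon d\le Cd/L$, we obtain
$$
\overline{KL}(\alpha_0)\le E_0+Cd/L+O_p(1). \tag{4.12}
$$

*Conclusion.* We have $d\to\infty$ and $p/\sqrt n=o(d)$. By Lemma 4.2, (4.11) and (4.12), the value $\hat\zeta=(1+\hat\alpha/n)^2$ satisfies
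$$
L^2/\hat\zeta^2+\min(1,\varepsilon^2\hat\zeta)^2\le C/L
$$
with probability tending to one. For large $L$, this implies $\hat\zeta\ge L$ and $\varepsilon^2\hat\zeta\le CL^{-1/2}$. Now (4.9), applied to the full sample, gives (4.8). □

If also $p/n\to0$, the same data satisfy $\|S-\Sigma\|\to0$ in probability. Theorem 4.1 shows that the order $p^2/n$ of the exponent cannot be increased.

For $\lambda_*$, the example extends to all $p>c_1n$. Use the model on the first $\lfloor c_1n\rfloor$ variables and append independent $N(0,1)$ variables. The leading block of the estimate is unchanged, so $\|\hat\Sigma(\lambda_*)\|\ge e^{cn}$ with probability tending to one.

## 5 Numerical values

Table 1 evaluates the rate of Theorem 3.2 from the series (3.2).

Table 1: *Worst-case growth factor per variable.*

| $1/q$ | 2 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| $1/k(q)$ | 1.000005 | 1.018 | 1.116 | 2.600 | 7.937 |

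For unrestricted penalties, $1/q$ is the bound $M/m$ on the condition number of $S$. The growth is very slow when this ratio is near one, and the factor behaves like $\frac14\sqrt{M/m}$ when it is large. With $M/m=100$ and $p=120$, Theorem 3.2 gives $\Gamma_p>10^{46}$.

## 6 Discussion

Ridge regression reduces the norm of every coefficient vector, yet unequal penalties can make the covariance estimate exponentially large. We have determined the exact worst-case rate and shown that the two tuning rules of CNW can produce an explosion. Restricting the penalties to be nondecreasing prevents it for every sample.

Section 3 applies equally to a centered sample covariance matrix. Its upper bounds also cover the $L_2$ estimator of Huang *et al.* (2006), which has the form (2.1) with $\lambda_j$ proportional to $\hat\sigma_j^2$.

Our lower bounds concern particular covariance matrices, and they do not contradict the favourable Kullback-Leibler losses reported by CNW. We have not determined the polynomial factor in Theorem 3.2, nor analysed cross-validation when $p/n$ exceeds a small constant.

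## Appendix

### A.1 Proof of Lemma 3.2

Put $u_-=\log r(a)$ and $u_+=\log r(b)$, so that $u_+-u_-=\log(1/q)$. Fix $x\ne0$, let $\rho=\sqrt h$, and define
$$
z(u)=\mathrm{diag}(1,\rho,\dots,\rho^{p-1})\,G(u)x.
$$
Such exponential weights are a standard device (Combes and Thomas, 1973). A dot denotes $d/du$, and $\langle\cdot\rangle$ denotes the average over $\theta\in[0,2\pi]$.

*Step 1: the differential equation.* Put $H=G\dot AG'$. By (3.1), $0\le H\le I$. Differentiating $GAG'=I$ gives $\dot GG^{-1}+(\dot GG^{-1})'=-H$, where $\dot GG^{-1}$ is lower-triangular. Hence $\dot z=-Fz$, where $F$ is lower-triangular, $F_{jj}=H_{jj}/2$, and $F_{jl}=\rho^{j-l}H_{jl}$ for $j>l$. Let
$$
\Phi(\theta)=\frac{1+\rho e^{i\theta}}{1-\rho e^{i\theta}}=1+2\sum_{l\ge1}\rho^le^{il\theta},\qquad (H_\theta)_{jl}=e^{-i(j-l)\theta}H_{jl}.
$$
The matrix $H_\theta$ is unitarily equivalent to $H$, so $J_\theta=2H_\theta-I$ is a Hermitian contraction. Comparing entries,
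$$
F=\tfrac12\langle\Phi H_\theta\rangle=\tfrac14I+\tfrac14\langle\Phi J_\theta\rangle. \tag{A.1}
$$
Since $\mathrm{Re}\,\Phi>0$, we have $z'Fz\ge0$. Thus $|z(u)|$ is nonincreasing, and
$$
|z(u)|^2\ge|z(u_+)|^2\ge h^{p-1}|x|^2\qquad(u_-\le u\le u_+). \tag{A.2}
$$

*Step 2: two identities.* Put $\gamma=(1-h)/(1+h)$ and $w=\rho e^{i\theta}$. We have $\Phi-\gamma=2(h+w)/\{(1+h)(1-w)\}$ and $|h+w|=\rho|1+w|$. Therefore
$$
|\Phi-\gamma|^2=(1-\gamma^2)|\Phi|^2. \tag{A.3}
$$
The mean of $|\Phi|$ at $\theta$ and $\theta+\pi$ is $(1+h)/|1-w^2|$. Parseval's identity for $(1-w^2)^{-1/2}$ now gives
$$
\langle|\Phi|\rangle=(1+h)\sum_{l\ge0}\binom{2l}{l}^2\frac{h^{2l}}{16^l}=\frac2\pi(1+h)K(h). \tag{A.4}
$$

*Step 3: the speed of turning.* Let $\Pi$ be the projection onto a set of coordinates, and put $\beta(u)=\arcsin(|\Pi z|/|z|)$. Where $0<\beta<\pi/2$, write
$$
z/|z|=f_1\sin\beta+f_2\cos\beta,
$$
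with real unit vectors $f_1$ in the range and $f_2$ in the kernel of $\Pi$. Then
$$
\dot\beta=-(f_1\cos\beta-f_2\sin\beta)'F(f_1\sin\beta+f_2\cos\beta).
$$
Define real functions of $\theta$ by
$$
\eta_1+i\eta_2=f_1'J_\theta f_2,\qquad2\eta_3=f_1'J_\theta f_1-f_2'J_\theta f_2.
$$
The compression of $J_\theta$ to the span of $f_1,f_2$ has eigenvalues in $[-1,1]$, whose difference is $2(\eta_1^2+\eta_2^2+\eta_3^2)^{1/2}$. Hence $\eta_1^2+\eta_2^2+\eta_3^2\le1$.

Moreover, $\langle\eta_1\rangle=0$, because $\langle J_\theta\rangle$ is diagonal and $f_1,f_2$ have disjoint supports. We may therefore subtract $\gamma\langle\eta_1\rangle\cos2\beta$ after substituting (A.1) and taking real parts:
$$
-4\dot\beta=\big\langle(\mathrm{Re}\,\Phi)\eta_3\sin2\beta+(\mathrm{Re}\,\Phi-\gamma)\eta_1\cos2\beta-(\mathrm{Im}\,\Phi)\eta_2\big\rangle.
$$
By the Cauchy-Schwarz inequality, the integrand is at most $(|\Phi|^2\sin^22\beta+|\Phi-\gamma|^2\cos^22\beta)^{1/2}$ in absolute value. From (A.3) and (A.4),
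$$
|\dot\beta|\le v(\beta):=\frac{(1+h)K(h)}{2\pi}\sqrt{1-\gamma^2\cos^22\beta}. \tag{A.5}
$$
Using (3.3), we find
$$
\int_0^{\pi/2}\frac{d\beta}{v(\beta)}=\frac{2\pi K(\gamma)}{(1+h)K(h)}=\ell(h),\qquad\min v=\frac{\sqrt h\,K(h)}\pi. \tag{A.6}
$$

*Step 4: covering a right angle.* Order the indices as $j_1,\dots,j_p$ so that $u_{(i)}:=u_{j_i}$ is nondecreasing, and put $u_{(0)}=u_-$, $u_{(p+1)}=u_+$. Let $\beta_i(u)$ be the angle of Step 3 for the coordinates $j_1,\dots,j_i$. Then $\beta_0\equiv0$ and $\beta_p\equiv\pi/2$. Consider the intervals
$$
\mathcal I_i=\beta_i([u_{(i)},u_{(i+1)}])\quad(0\le i\le p),\qquad\mathcal J_i=[\beta_{i-1}(u_{(i)}),\beta_i(u_{(i)})]\quad(1\le i\le p).
$$
Their union is connected and contains $0$ and $\pi/2$, so it equals $[0,\pi/2]$.

By (A.5), $\int_{\mathcal I_i}d\beta/v\le u_{(i+1)}-u_{(i)}$. These bounds sum to $\log(1/q)$. By (A.6), the set $\mathcal J=\bigcup_i\mathcal J_i$ therefore has length at least
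$$
(\min v)\{\ell(h)-\log(1/q)\}=\omega(h).
$$
In particular $\omega(h)\le\pi/2$, and $\omega(h)>0$ because $h<k$.

Among subsets of $[0,\pi/2]$ of length $\omega$, the integral of $\sin2\beta$ is smallest for the two end intervals of length $\omega/2$, where it equals $1-\cos\omega$. Since $\sin2\beta$ is the derivative of $\sin^2\beta$,
$$
1-\cos\omega(h)\le\sum_{i=1}^p\int_{\mathcal J_i}\sin2\beta\,d\beta=\sum_{j=1}^p\frac{z_j(u_j)^2}{|z(u_j)|^2}\le\frac{|\hat Gx|^2}{h^{p-1}|x|^2}.
$$
The last step uses $\rho\le1$ and (A.2). □

### A.2 Proof of Lemma 3.3

We use Schwarz's formula (see Szegő, 1950). If an ellipse has foci $\pm1$ and its semi-axes have sum $R$, then its interior is mapped conformally onto the unit disc by
$$
s\mapsto\sqrt{k_1}\,\mathrm{sn}\Big(\frac{2K(k_1)}\pi\arcsin s;\,k_1\Big),\qquad k_1=k(R^{-4}).
$$
The foci go to $\pm\sqrt{k_1}$.

Take $R=q^{-1/2}$. Let $\psi$ be the conformal map from the unit disc onto
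$$
\{s:\ |s|+|1-s|<(R+R^{-1})/2\}
$$
with $\psi(0)=0$ and positive derivative at $0$. It has real Taylor coefficients and extends to a homeomorphism of the closures. The map $s\mapsto2s-1$ takes this region to the ellipse above. By Schwarz's formula and (3.3),
$$
\psi^{-1}(1)=\frac{2\sqrt{k_1}}{1+k_1}=k.
$$

Put $\chi(w)=(k-w)/(1-kw)$. The functions $\psi(w)/w$ and $(1-\psi(w))/\chi(w)$ are analytic and zero-free in the disc, and positive at $0$. Let $g_2$ and $g_3$ be their respective square roots that are positive at $0$. Put $g_1=\chi g_3$ and
$$
\Psi(w)=\begin{pmatrix}g_1(w)&-wg_2(w)\\ g_2(w)&g_3(w)\end{pmatrix}.
$$
Then $g_1(0)=\sqrt k$, $g_1(k)=0$, and $\det\Psi=(1-\psi)+\psi=1$.

On the unit circle, the squared Frobenius norm of $\Psi$ is $2|1-\psi|+2|\psi|=R+R^{-1}$. Its squared singular values there are thus $R$ and $R^{-1}$. By the maximum principle, both $\|\Psi\|$ and $\|\Psi^{-1}\|$ are at most $q^{-1/4}$ in the disc.

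Multiplication by $q^{-1/4}\Psi$ on the Hardy space $H^2(\mathbb C^2)$ has a real block Toeplitz matrix. This matrix is lower-triangular with positive diagonal, because $\Psi(0)$ is. Its norm is at most $q^{-1/2}$, and the norm of its inverse is at most one. Let $\Theta$ be its leading $p\times p$ submatrix. For triangular matrices, inversion commutes with taking leading submatrices, so $I\le\Theta'\Theta\le q^{-1}I$. Also $\Theta_{11}^2=kq^{-1/2}$. This proves part 1.

Let $l=\lceil p/2\rceil$, and let $Z$ be the Taylor polynomial of $g_1(0)/g_1$ of degree $l-1$. Place its coefficients in the odd coordinates of $z$, with zeros in the even coordinates. Then
$$
g_1(w)Z(w)=\sqrt k+w^lf(w),\qquad\|f\|_{H^2}\le q^{-1/4}|z|,
$$
for an analytic function $f$. This identity gives part 2. Evaluating it at $w=k$ gives
$$
\sqrt k=k^l|f(k)|\le\frac{k^lq^{-1/4}|z|}{\sqrt{1-k^2}}.
$$
Part 3 follows since $2l\ge p$. □

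### A.3 Proof of Lemma 4.1

On $\mathcal E$, for small $\varepsilon$, the eigenvalues of $S$ and its leading submatrices lie in $[m,M]=[1/(2\kappa),2\kappa]$. Now (4.1) follows from
$$
\hat\phi_j(0)-\phi_j=S_{j-1}^{-1}\{s_j-\xi_j-(S_{j-1}-\Sigma_{j-1})\phi_j\}.
$$
The relations (4.2) follow from the definition of $\hat\phi_j(\tau)$ and from
$$
\hat\phi_j(0)-\hat\phi_j(\tau)=\tau(S_{j-1}+\tau I)^{-1}S_{j-1}^{-1}s_j.
$$
Since $|t_j|\asymp1$ and $t_j'\Sigma t_j=\sigma_j^2+R_j$, we obtain (4.3).

The first part of (4.4) is immediate from (2.3). For the second, let $\tau$ be $\alpha$ divided by the sample size, so that $(1+\tau)^2\asymp\zeta$, and put $A=A(\log r(\tau))$. With this common penalty, $\hat TA\hat T'$ is diagonal and $m\,t_j'At_j\le\hat\sigma_j^2\le M\,t_j'At_j$. Thus
$$
(m^2/M)I\le mA\le\hat\Sigma(\alpha\mathbf 1_{p-1})\le MI.
$$
The Cholesky coefficients of $\hat\Sigma(\alpha\mathbf 1_{p-1})$ are $\hat\phi_j(\tau)$. Hence (2.3) gives $\hat\lambda_j(\alpha)\asymp(j-1)/|\hat\phi_j(\tau)|^2$, and (4.2) completes the proof. □

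### A.4 Proof of Lemma 4.2

Let $Z_\nu=n_\nu^{-1}\sum_{i\in I_\nu}y_iy_i'-\Sigma$, and compute $Q_{\nu j}(\tau)=t_j(\tau)t_j(\tau)'/\hat\sigma_j^2(\tau)$ from the $\nu$-th training sample. Then
$$
CV(\alpha)=\overline{KL}(\alpha)+\log\det\Sigma+p+\sum_\nu\frac{n_\nu}n\sum_j\mathrm{tr}\{Z_\nu Q_{\nu j}(\hat\tau_j(\alpha))\}.
$$

Condition on a $\nu$-th training sample that satisfies its bound in $\mathcal E$. It is independent of $Z_\nu$. For any fixed symmetric $Q$,
$$
E\{\mathrm{tr}(Z_\nu Q)\}^2=2\,\mathrm{tr}(Q\Sigma Q\Sigma)/n_\nu\le C\|Q\|_F^2/n,
$$
where $\|\cdot\|_F$ is the Frobenius norm. Since $d\hat\phi_j/d\tau=-(S_{j-1}+\tau I)^{-2}s_j$, we have $\|dQ_{\nu j}/d\tau\|_F\le C(1+\tau)^{-2}$. Also $\|Q_{\nu j}(0)\|_F\le C$. Therefore
$$
E\sup_\tau|\mathrm{tr}\{Z_\nu Q_{\nu j}(\tau)\}|\le\frac C{\sqrt n}\Big(1+\int_0^\infty\frac{d\tau}{(1+\tau)^2}\Big).
$$
Summing over $j$ and $\nu$ shows that the last term of $CV(\alpha)$ is $O_p(p/\sqrt n)$ uniformly in $\alpha$. The claim follows because $\hat\alpha$ minimizes $CV$. □

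### A.5 Proof of Lemma 4.3

Let $x$ be column $p_0$ of $\hat T^{-1}$. Then $x_j=0$ for $j<p_0$, $x_{p_0}=1$, and $x_j=\hat\phi_j'(x_1,\dots,x_{j-1})'$ for $j>p_0$. Let $a_t$ be the coordinate of $x$ at $U_t$, let $b_t$ be the norm of its coordinates at $V_{t,1},\dots,V_{t,B}$, and let $\rho_t$ be the norm of all its coordinates up to and including $U_t$.

Initially $a_0=\rho_0=1$. Suppose that $\rho_{t-1}\le2a_{t-1}$. The assumption on weak rows gives $b_t\le(\rho_{t-1}+b_t)/10$, so $b_t\le2a_{t-1}/9$. The assumption on strong rows then gives
$$
a_t\ge2a_{t-1}-b_t-\frac{\rho_{t-1}+b_t}{10}\ge\frac{14}9a_{t-1}\ge\frac32a_{t-1}.
$$
It follows that $\rho_t^2\le(4+4/81)a_{t-1}^2+a_t^2\le4a_t^2$, which continues the induction. Hence $x_p=a_d\ge(3/2)^d$, and (2.1) gives $\hat\Sigma_{pp}\ge\hat\sigma_{p_0}^2x_p^2$. □

## References

[1] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.*, **36**, 199–227.

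[2] Borwein, J. M. and Borwein, P. B. (1987). *Pi and the AGM.* Wiley, New York.

[3] Chanohara, N., Nakagawa, T. and Wakaki, H. Estimation of covariance matrix via shrinkage Cholesky factor. Manuscript, Hiroshima University.

[4] Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, **34**, 251–270.

[5] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland, Amsterdam.

[6] Edelman, A. and Mascarenhas, W. F. (1995). On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.*, **2**, 243–250.

[7] Friedland, S. (1974). Nonoscillation and integral inequalities. *Bull. Amer. Math. Soc.*, **80**, no. 4.

[8] Huang, J. Z., Liu, N., Pourahmadi, M. and Liu, L. (2006). Covariance matrix selection and estimation via penalised normal likelihood. *Biometrika*, **93**, 85–98.

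[9] Khare, K., Oh, S., Rahman, S. and Rajaratnam, B. (2016). A convex framework for high-dimensional sparse Cholesky based covariance estimation. arXiv:1610.02436.

[10] Lam, C. and Fan, J. (2009). Sparsistency and rates of convergence in large covariance matrix estimation. *Ann. Statist.*, **37**, 4254–4278.

[11] Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.*, **48**, 2428–2454.

[12] Nehari, Z. (1969). Oscillation theorems for systems of linear differential equations. *Trans. Amer. Math. Soc.*, **139**, 339–347.

[13] Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: Unconstrained parameterisation. *Biometrika*, **86**, 677–690.

[14] Rothman, A. J., Levina, E. and Zhu, J. (2010). A new approach to Cholesky-based covariance regularization in high dimensions. *Biometrika*, **97**, 539–550.

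[15] Szegő, G. (1950). Conformal mapping of the interior of an ellipse onto a circle. *Amer. Math. Monthly*, **57**, 474–478.

[16] Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Stat.*, **4**, 1113–1150.

[17] Viswanath, D. and Trefethen, L. N. (1998). Condition numbers of random triangular matrices. *SIAM J. Matrix Anal. Appl.*, **19**, 564–581.
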